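# TRANSFORMATIONS WHICH PRESERVE THE SUBDIFFERENTIALS OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Which bijections of $R^n\times R^n$ carry the graph of the subdifferential of every lower semi-continuous proper convex function onto another such graph? For $n\ge2$ we answer this with no regularity assumption. Apart from an interchange of the two factors, they are exactly the bijections $(x,x^*)\to(y,y^*)$ given by a relation $(-\lambda x^*,y^*)\in\partial S(x,y)$, where $\lambda>0$ and $S$ is lower semi-continuous and convex in $x$ and $y$ jointly. In particular they are homeomorphisms, and they multiply volume by a constant. The same description is proved for bijections from $E\times E^*$ to $F\times F^*$, where $E$ and $F$ are Banach spaces and $\dim E\ge 2$, provided that the bijection and its inverse are uniformly continuous on bounded sets. The interchange can then occur only if $E$ is reflexive. In dimension one the description is false.

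Let $E$ be a real Banach space, and let $\Gamma(E)$ be the set of lower semi-continuous (l.s.c.) proper convex functions on $E$. By a *subdifferential* we mean a subset of $E\times E^*$ of the form

$$\partial f=\{(x,x^*)\mid f(\xi)\ge f(x)+\langle \xi-x,x^*\rangle\text{ for all }\xi\in E\},\qquad f\in\Gamma(E).$$

These sets can be recognized without reference to any function. They are the maximal cyclically monotone sets, by the following result of [9], whose proof was completed in [10].

THEOREM (Rockafellar). *Every cyclically monotone subset of $E\times E^*$ lies in a subdifferential, and every subdifferential is maximal monotone. If $f,g\in\Gamma(E)$ and $\partial f\subseteq\partial g$, then $g=f+\mathrm{const}$.*

The subdifferentials thus define a geometry on $E\times E^*$, and one may ask which point transformations respect it. Let $F$ be a second Banach space. We say that a bijection $\Phi:E\times E^*\to F\times F^*$ *preserves subdifferentials* if $\Phi(\partial f)$ is a subdifferential for every $f\in\Gamma(E)$. The same is not required of $\Phi^{-1}$.

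There are many such transformations. If $h$ is a differentiable convex function on $R^n$, the mappings

$$(x,x^*)\to(x,\;x^*+\nabla h(x)),\qquad (x,x^*)\to(x+\nabla h(x^*),\;x^*)\tag{1.1}$$

correspond to addition of $h$ and to infimal convolution with the conjugate $h^*$. If $E$ is reflexive, the interchange $J(x,x^*)=(x^*,x)$ carries $\partial f$ onto $\partial f^*$. These examples can be composed at will.

We say that $\Phi$ is *generated* by $S\in\Gamma(E\times F)$, with *multiplier* $\lambda>0$, if

$$\Phi(x,x^*)=(y,y^*)\iff(-\lambda x^*,y^*)\in\partial S(x,y).\tag{1.2}$$

This is the classical way of defining a canonical transformation, except that $S$ is convex instead of smooth. The first mapping in (1.1) is generated by $h(x)$ plus the indicator of $\{x=y\}$, and the second by $h^*(y-x)$.

That relations like (1.2) act on subdifferentials is familiar from the theory of convex bifunctions [11, §38] and from convex Hamilton–Jacobi theory [12]. Our subject is the converse, which to our knowledge has not been considered. The closest earlier result concerns transformations of functions instead of points.

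THEOREM (Artstein-Avidan and Milman [1] for $R^n$; Iusem, Reem and Svaiter [5]). *Let $T$ be a bijection of $\Gamma(E)$ such that $Tf\le Tg$ if and only if $f\le g$. Then $Tf(x)=\lambda f(Ax+a)+\langle x,a^*\rangle+\alpha$, where $\lambda>0$ and $A$ is a continuous linear automorphism of $E$.*

In our problem no order is assumed, and the solutions are mostly nonlinear. Two facts from symplectic geometry suggest what to expect. In dimension at least four, a diffeomorphism which preserves Lagrangian planes is well known to multiply the symplectic form by a constant. Also, a linear symplectic mapping which carries the cone $\langle x,x^*\rangle\ge0$ into itself never decreases $\langle x,x^*\rangle$ (see [7]). Here, however, there is no derivative to which these facts could be applied. We use instead the sums along finite chains which appear in [9].

The estimates for such sums are given in §2. In §3 we show that, when $\dim E\ge2$, every homeomorphism preserving subdifferentials has a signed multiplier. In §4 we assume in addition that $\Phi$ and $\Phi^{-1}$ are uniformly continuous on bounded sets, and prove that $\Phi$, or else $\Phi J^{-1}$ with $E$ reflexive, is generated by a convex function. For $R^n$ with $n\ge2$, all continuity assumptions are removed in §5. The examples in §6 show that dimension one is a true exception, and that $E$ and $F$ need not be isomorphic.

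**2. Chains in a subdifferential.** We write $z=(x,x^*)$ for points of $E\times E^*$ and $w=(y,y^*)$ for points of $F\times F^*$, and likewise with primes or subscripts. Both products carry the maximum norm. Put $q(z)=\langle x,x^*\rangle$ and $q(w)=\langle y,y^*\rangle$.

Recall that $x^*$ is an *$\varepsilon$-subgradient* of $f$ at $x$ if $f(\xi)\ge f(x)+\langle\xi-x,x^*\rangle-\varepsilon$ for all $\xi$. This is equivalent to $f(x)+f^*(x^*)\le\langle x,x^*\rangle+\varepsilon$.

LEMMA (Brøndsted and Rockafellar [3]). *If $x^*$ is an $\varepsilon$-subgradient of $f\in\Gamma(E)$ at $x$, then some point of $\partial f$ lies within $\varepsilon^{1/2}$ of $(x,x^*)$.*

A *chain* is a finite sequence $w_0,\dots,w_N$, and its *gap* is $\sum q(w_{i+1}-w_i)$. For a chain in $\partial g$, the subgradient inequalities give

$$0\le g(y_N)-g(y_0)-\sum\langle y_{i+1}-y_i,y_i^*\rangle\le\sum q(w_{i+1}-w_i).\tag{2.1}$$

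Hence, if a chain lies in both $\partial g$ and $\partial h$, the increments of $g$ and $h$ along it differ by at most its gap. We need the following localized form of the chain construction in [9].

LEMMA 1. *Let $g\in\Gamma(F)$ and $r,\varepsilon>0$. Let $w,w'\in\partial g$, with $\|w'-w\|\le r$. Then $\partial g$ contains a chain from $w$ to $w'$ with gap less than $\varepsilon$, all of whose points lie within $3r$ of $w$.*

*Proof.* After a translation and the subtraction of an affine function, we have $w=(0,0)$ and $g\ge g(0)=0$. Let

$$h(v)=\inf_u\{g(u)+r\|v-u\|\}.$$

This function is convex and $r$-Lipschitz, and $0\le h(v)\le r\|v\|$. It lies below $g$ and above every $r$-Lipschitz affine minorant of $g$. Therefore $w$ and $w'$ belong to $\partial h$, and $h(y')=g(y')$.

Fix $N$ with $q(w')/N<\varepsilon$, and put $v_i=(i/N)y'$. Choose $v_i^*\in\partial h(v_i)$, with $v_0^*=0$ and $v_N^*=y'^*$. Given $\eta>0$, write $v_i=u_i+a_i$, where

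$$g(u_i)+r\|a_i\|\le h(v_i)+\eta,\qquad a_0=a_N=0.$$

Then $\|v_i^*\|\le r$ and $\|u_i\|\le2r+\eta/r$. For all $u,a\in F$,

$$g(u)+r\|a\|\ge h(u+a)\ge g(u_i)+r\|a_i\|-\eta+\langle u-u_i,v_i^*\rangle+\langle a-a_i,v_i^*\rangle.$$

Taking $a=a_i$, we see that $v_i^*$ is an $\eta$-subgradient of $g$ at $u_i$. Taking $u=u_i$, $a=a_j$, and adding the inequality with $i$ and $j$ exchanged, we get $\langle a_j-a_i,v_j^*-v_i^*\rangle\ge-2\eta$. Hence

$$\sum\langle u_{i+1}-u_i,v_{i+1}^*-v_i^*\rangle\le q(w')/N+2N\eta.$$

For $0<i<N$, replace $(u_i,v_i^*)$ by a point of $\partial g$ within $\eta^{1/2}$ of it. All the points stay bounded as $\eta\downarrow0$, so the resulting chain has the required properties when $\eta$ is small.

Lemma 1 and (2.1) have an immediate consequence.

LEMMA 2. *Let $g,h\in\Gamma(F)$, and let $V$ be an open set with $\partial g\cap V\subseteq\partial h$. Then $g(y)-h(y)$ is a locally constant function of $w\in\partial g\cap V$.*

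**3. The multiplier.** From now on $w,w',w_i$ denote the images of $z,z',z_i$ under $\Phi$. The restriction on the dimension enters through the next theorem.

THEOREM 1. *Let $\dim E\ge2$, and let $\Phi$ be a homeomorphism of $E\times E^*$ onto $F\times F^*$ which preserves subdifferentials. Then there are a real number $\lambda$ and a real function $\Psi$ on $E\times E^*$ with the following property. For each $f\in\Gamma(E)$ there is a unique $Tf\in\Gamma(F)$ such that $\partial(Tf)=\Phi(\partial f)$ and*

$$Tf(y)=\Psi(z)+\lambda f(x)\quad\text{for all }z\in\partial f.\tag{3.1}$$

*The number $\lambda$ is unique. If $\Phi$ is uniformly continuous on bounded sets, so is $\Psi$.*

*Proof.* For $z,z'\in\partial f$, let $I_f(z,z')=g(y')-g(y)$, where $\partial g=\Phi(\partial f)$. By Rockafellar's theorem this does not depend on the choice of $g$. We must find $\lambda$ and $\Psi$ such that

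$$I_f(z,z')=\Psi(z')-\Psi(z)+\lambda[f(x')-f(x)].\tag{3.2}$$

Call the segment from $z$ to $z'$ *vertical* if $x=x'$ and *horizontal* if $x^*=x'^*$. Such a segment lies in $\partial f$ whenever its ends do.

*We show first that, for these segments, $I_f(z,z')$ is independent of $f$.* Let $\delta>0$. In the vertical case, let $e$ be the indicator of $\{x\}$, and let $f_\delta=f+\delta\|\cdot-x\|$. In the horizontal case, let $e$ be the linear function $x^*$, and let $f_\delta\in\Gamma(E)$ be the function whose conjugate is the weak\* l.s.c. function $f^*+\delta\|\cdot-x^*\|$.

In both cases $\partial e\cap U\subseteq\partial f_\delta$, where $U$ is the open $\delta$-neighborhood of the segment. The set $\Phi(U)$ is open, and the image of the segment is connected. Lemma 2 therefore gives

$$I_{f_\delta}(z,z')=I_e(z,z').$$

Given $\varepsilon>0$, use Lemma 1 to choose a chain $w_0,\dots,w_N$ in $\Phi(\partial f)$ from $w$ to $w'$ with gap less than $\varepsilon$. We have $f_\delta^*\le f^*$ in the vertical case and $f_\delta\le f$ in the horizontal case, so that

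$$f_\delta(x_i)+f_\delta^*(x_i^*)\le\langle x_i,x_i^*\rangle+\delta\|z_i-z\|.$$

By the Brøndsted–Rockafellar lemma, $\partial f_\delta$ contains a chain from $z$ to $z'$ which converges to $z_0,\dots,z_N$ as $\delta\downarrow0$. Its image converges to $w_0,\dots,w_N$. Applying (2.1) to both image chains, we obtain $|I_e(z,z')-I_f(z,z')|\le\varepsilon$. Thus $I_f(z,z')=I_e(z,z')$. We denote the common value by $I(z,z')$, and note that

$$|I(z,z')|\le\|y'-y\|\max\{\|y^*\|,\|y'^*\|\}.\tag{3.3}$$

*Next we compute the sum of $I$ around a rectangle.* Put

$$\begin{aligned}\Psi(x,x^*)&=I\big((0,0),(x,0)\big)+I\big((x,0),(x,x^*)\big),\\ \Theta(x,x^*)&=I\big((0,0),(0,x^*)\big)+I\big((0,x^*),(x,x^*)\big).\end{aligned}$$

Since $I$ is additive on each of the subdifferentials $\{x\}\times E^*$ and $E\times\{x^*\}$, it equals the increment of $\Psi$ on vertical segments and the increment of $\Theta$ on horizontal ones. The function $K=\Theta-\Psi$ vanishes when $x=0$ or $x^*=0$.

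Suppose that $\langle x'-x,x'^*-x^*\rangle=0$. Then the four points $(x,x^*)$, $(x',x^*)$, $(x',x'^*)$, $(x,x'^*)$ lie in one subdifferential, namely that of $x^*$ plus the indicator of the segment $[x,x']$. The sum of $I$ around this rectangle is therefore zero, which means that

$$K(x,x'^*)-K(x,x^*)=K(x',x'^*)-K(x',x^*).$$

Thus $K(x,x'^*)-K(x,x^*)$ depends on $x$ only through $\langle x,x'^*-x^*\rangle$. In particular, for $x^*\ne0$ we can write $K(x,x^*)=\varphi_{x^*}(\langle x,x^*\rangle)$, with $\varphi_{x^*}(0)=0$.

If $x^*$ and $x'^*$ are linearly independent, the pair $(\langle x,x'^*\rangle,\langle x,x^*\rangle)$ ranges over all of $R^2$. Hence there is a function $\chi$ with

$$\varphi_{x'^*}(s)-\varphi_{x^*}(t)=\chi(s-t)\quad\text{for all }s,t,$$

and $\chi(0)=0$. Setting $s=t$, and then $t=0$, we find that the three functions coincide. They are therefore additive. Since $\dim E\ge2$, any two nonzero functionals are independent of a common third. So all the $\varphi_{x^*}$ equal one additive function. It is bounded on $[0,1]$ by (3.3), and hence is linear. We conclude that

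$$\Theta(z)=\Psi(z)+\lambda\langle x,x^*\rangle\tag{3.4}$$

for some real $\lambda$.

*Finally we prove (3.2).* For vertical segments it is clear. For horizontal segments it follows from (3.4), since there $f(x')-f(x)=\langle x'-x,x^*\rangle$.

Suppose that $f$ is the maximum of finitely many continuous affine functions. Divide $[x,x']$ into intervals on each of which $f$ equals one of them. Each interval, with the corresponding slope, gives a horizontal segment in $\partial f$. These segments are joined to one another, and to $z$ and $z'$, by vertical segments in $\partial f$. So (3.2) follows by addition.

For general $f$, take a chain $w_0,\dots,w_N$ in $\Phi(\partial f)$ from $w$ to $w'$ with gap less than $\varepsilon$, and let

$$p(\xi)=\max_i\{f(x_i)+\langle\xi-x_i,x_i^*\rangle\}.$$

Then $z_i\in\partial p$ and $p(x_i)=f(x_i)$. The right side of (3.2) thus equals $I_p(z,z')$, which by (2.1) differs from $I_f(z,z')$ by less than $\varepsilon$. This proves (3.2).

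Any pair $\lambda,\Psi$ satisfying (3.2) gives $K=\lambda q$, so $\lambda$ is unique. For the last assertion, put $z''=(x',x^*)$. Then

$$\Psi(z')-\Psi(z)=I(z,z'')+I(z'',z')-\lambda\langle x'-x,x^*\rangle.$$

Now apply (3.3), noting that a mapping which is uniformly continuous on a ball is bounded on it.

**4. Generating functions.** To obtain convexity from Theorem 1, we show that $T$ preserves or reverses order according to the sign of $\lambda$. The proof uses an observation familiar from the minimization of differences of convex functions (compare [4]): where such a difference is nearly minimal, the two functions have a common approximate subgradient.

LEMMA 3. *In Theorem 1, suppose that $\Phi$ and $\Phi^{-1}$ are uniformly continuous on bounded sets. Let $f_1$ and $f_2$ be Lipschitz convex functions on $E$ which agree outside a bounded set. If $\lambda f_1\le\lambda f_2$, then $Tf_1\le Tf_2$.*

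*Proof.* Write $g_i=Tf_i$. Outside a large ball $A$ in $E\times E^*$, a point $z$ which lies in one of $\partial f_1,\partial f_2$ lies in both, and has $f_1(x)=f_2(x)$. Hence, outside the bounded set $B=\Phi(A)$, a point $w$ which lies in one of $\partial g_1,\partial g_2$ lies in both. By (3.1) it has $g_1(y)=g_2(y)$.

For $w\in\partial g_1$ let $\ell_w(v)=g_1(y)+\langle v-y,y^*\rangle$, and put

$$m=\inf\{g_2(y')-\ell_w(y')\mid w\in\partial g_1,\ w'\in\partial g_2\}.$$

The quantity in braces is nonnegative unless both $w$ and $w'$ are in $B$. For such pairs it is bounded, by (3.1). Thus $m$ is finite.

The function $\sup_w\ell_w$ agrees with $g_1$ wherever $g_1$ has a subgradient, and its subdifferential contains $\partial g_1$. By Rockafellar's theorem it equals $g_1$. Hence $g_1+m\le g_2$ wherever $g_2$ has a subgradient. It follows that the subdifferential of $\max\{g_1+m,g_2\}$ contains $\partial g_2$, and the same theorem shows that this maximum equals $g_2$. Therefore

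$$\ell_w+m\le g_1+m\le g_2\quad\text{on }F,\text{ for all }w\in\partial g_1.\tag{4.1}$$

It remains to show that $m\ge0$.

Suppose that $m<0$. For $0<\eta<-m$, choose $w\in\partial g_1$ and $w'\in\partial g_2$ with $g_2(y')\le\ell_w(y')+m+\eta$. Both points lie in $B$. By (4.1), $y^*$ is an $\eta$-subgradient at $y'$ of both $g_1$ and $g_2$, and

$$m\le g_2(y')-g_1(y')\le m+\eta.$$

For $i=1,2$, choose $w_i\in\partial g_i$ within $\eta^{1/2}$ of $(y',y^*)$. These points stay bounded as $\eta\downarrow0$, and

$$\langle y_i-y',y^*\rangle-\eta\le g_i(y_i)-g_i(y')\le\langle y_i-y',y_i^*\rangle.$$

Hence $g_2(y_2)-g_1(y_1)\to m$.

On the other hand $w_2-w_1\to0$. So $z_1$ and $z_2$ stay bounded, and $z_2-z_1\to0$. By (3.1) and the hypothesis,

$$g_2(y_2)-g_1(y_1)\ge\Psi(z_2)-\Psi(z_1)+\lambda[f_1(x_2)-f_1(x_1)].$$

The right side tends to $0$, which is a contradiction.

THEOREM 2. *Let $E$ and $F$ be Banach spaces, with $\dim E\ge2$. Let $\Phi:E\times E^*\to F\times F^*$ be a bijection such that $\Phi$ and $\Phi^{-1}$ are uniformly continuous on bounded sets. Then $\Phi$ preserves subdifferentials if and only if one of the following holds:*

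(i) *$\Phi$ is generated by some $S\in\Gamma(E\times F)$;*

(ii) *$E$ is reflexive, and $\Phi J^{-1}$ is generated by some $S\in\Gamma(E^*\times F)$.*

*The two cases exclude each other. The multiplier $\lambda$ is unique, and $S$ is unique up to an additive constant. In case* (i), *$\Phi(\partial f)=\partial g$, where $g$ is the l.s.c. hull of*

$$v\to\inf_{\xi}\{\lambda f(\xi)+S(\xi,v)\}.\tag{4.2}$$

*In case* (ii) *the same formula holds with $f^*$ in place of $f$.*

*Proof.* We begin with necessity. In this part $\lambda$ is the signed number of Theorem 1. Given $z$ and $z'$, let

$$a(\xi)=\langle\xi-x',x^*\rangle,\qquad a'(\xi)=\langle\xi-x',x'^*\rangle,\qquad b(\xi)=M\|\xi\|-M'.$$

Here $M$ exceeds $\|x^*\|$ and $\|x'^*\|$, and $M'$ is so large that $b\le a$ at $x$ and $x'$. The Lipschitz functions

$$f_1=\max\{a,b\}\le f_2=\max\{a,a',b\}$$

agree outside a bounded set. Moreover $z\in\partial f_1$ with $f_1(x)=\langle x-x',x^*\rangle$, and $z'\in\partial f_2$ with $f_2(x')=0$.

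*Suppose that $\lambda\ge0$.* Lemma 3 gives $Tf_2(y')\ge Tf_1(y')\ge Tf_1(y)+\langle y'-y,y^*\rangle$. By (3.1), this says that

$$\Psi(z')\ge\Psi(z)+\langle x'-x,-\lambda x^*\rangle+\langle y'-y,y^*\rangle\quad\text{for all }z,z'.\tag{4.3}$$

Adding the inequality with $z$ and $z'$ exchanged, we get

$$q(w'-w)\ge\lambda q(z'-z).\tag{4.4}$$

Since $\Phi$ is onto and $F\neq\{0\}$, the left side takes negative values. So $\lambda>0$. Define

$$S(\xi,v)=\sup_z\{\Psi(z)+\langle\xi-x,-\lambda x^*\rangle+\langle v-y,y^*\rangle\}.$$

By (4.3), $S(x,y)=\Psi(z)$ and $(-\lambda x^*,y^*)\in\partial S(x,y)$ for every $z$. In particular $S\in\Gamma(E\times F)$.

Conversely, let $(-\lambda\xi^*,v^*)\in\partial S(\xi,v)$. The monotonicity of $\partial S$ gives

$$\langle v-y,v^*-y^*\rangle\ge\lambda\langle\xi-x,\xi^*-x^*\rangle\quad\text{for all }z.$$

The right side vanishes on $\{\xi\}\times E^*$ and on $E\times\{\xi^*\}$. The images of these two sets are maximal monotone, so both contain $(v,v^*)$. Hence $(v,v^*)=\Phi(\xi,\xi^*)$, and (i) holds.

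*Suppose that $\lambda=-\mu<0$.* Now Lemma 3 gives $Tf_1(y)\ge Tf_2(y)\ge Tf_2(y')+\langle y-y',y'^*\rangle$. By (3.1) and (3.4), this becomes

$$\Theta(z)\ge\Theta(z')+\langle-\mu x',x^*-x'^*\rangle+\langle y-y',y'^*\rangle.$$

As before, the function

$$S(\xi^*,v)=\sup_z\{\Theta(z)+\langle-\mu x,\xi^*-x^*\rangle+\langle v-y,y^*\rangle\}\tag{4.5}$$

belongs to $\Gamma(E^*\times F)$, and $(-\mu x,y^*)\in\partial S(x^*,y)$ for every $z$.

Conversely, let $(-\mu\xi^{**},v^*)\in\partial S(\xi^*,v)$, where $\xi^{**}\in E^{**}$. Then

$$\langle v-y,v^*-y^*\rangle\ge\mu\langle\xi^{**}-x,\xi^*-x^*\rangle\quad\text{for all }z.$$

For $e^*\in E^*$ let $H=\{x\in E\mid\langle\xi^{**}-x,e^*\rangle=0\}$. The right side vanishes on $H\times(\xi^*+Re^*)$, which is the subdifferential of $\xi^*$ plus the indicator of $H$. By maximal monotonicity, $\Phi^{-1}(v,v^*)$ belongs to this set. As $e^*$ is arbitrary, and may be $0$, we get $\Phi^{-1}(v,v^*)=(\xi^{**},\xi^*)$. So $S$ has no subgradients besides those already found. In particular, all of its subgradients lie in $E\times F^*$.

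To obtain (ii), it remains to show that $E$ is reflexive. Let $\xi^{**}\in E^{**}$ be arbitrary. Choose a bounded net $x_\alpha$ in $E$ which converges weak\* to $\xi^{**}$, and put $z_\alpha=(x_\alpha,0)$. The nets $w_\alpha$ and $\Theta(z_\alpha)$ are bounded, and we may suppose that $y_\alpha^*$ converges weak\* to some $v^*$. Passing to the limit in the corresponding minorants in (4.5), we find a constant $C$ with

$$S(\xi^*,v)\ge\langle-\mu\xi^{**},\xi^*\rangle+\langle v,v^*\rangle-C\quad\text{for all }\xi^*,v.$$

Thus, for every $\varepsilon>0$, $(-\mu\xi^{**},v^*)$ is an $\varepsilon$-subgradient of $S$ at some point. By the Brøndsted–Rockafellar lemma it is a norm limit of subgradients of $S$. Hence $\xi^{**}\in E$.

We turn to sufficiency. Since $J(\partial f)=\partial f^*$ in reflexive spaces, it is enough to treat (i). Let $f\in\Gamma(E)$, let $P(\xi,v)=\lambda f(\xi)+S(\xi,v)$, and let $g$ be the l.s.c. hull of (4.2). For $z\in\partial f$, (1.2) gives $(0,y^*)\in\partial P(x,y)$. Hence $w\in\partial g$ and

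$$g(y)=S(x,y)+\lambda f(x).\tag{4.6}$$

As $\partial f$ is not empty, $P$ and $g$ are proper, and $\Phi(\partial f)\subseteq\partial g$.

Now let $w\in\partial g$. Choose $(\xi_k,v_k)$ with $v_k\to y$ and $P(\xi_k,v_k)\to g(y)$. Then $(0,y^*)$ is an $\varepsilon_k$-subgradient of $P$ at $(\xi_k,v_k)$, where $\varepsilon_k\to0$. The Brøndsted–Rockafellar lemma provides

$$(e_k^*,y_k^*)\in\partial P(x_k,y_k),\qquad e_k^*\to0,\quad y_k\to y,\quad y_k^*\to y^*.$$

By the theorem of Attouch and Brézis [2], two l.s.c. proper convex functions on a Banach space satisfy $\partial(h_1+h_2)=\partial h_1+\partial h_2$ if the difference of their effective domains is the whole space. This applies to $P$, because the effective domain of $S$ projects onto $E$ by (1.2). So there exist $x_k^*$ with

$$(-\lambda x_k^*,y_k^*)\in\partial S(x_k,y_k),\qquad x_k^*+e_k^*/\lambda\in\partial f(x_k).$$

The first relation says that $\Phi(x_k,x_k^*)=(y_k,y_k^*)$. Therefore $(x_k,x_k^*)\to\Phi^{-1}(w)$. Since $\partial f$ is closed, the second relation gives $\Phi^{-1}(w)\in\partial f$. Thus $\Phi(\partial f)=\partial g$.

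Finally, compare (4.6) with (3.1). In case (i) the multiplier is the number of Theorem 1. In case (ii) it is the negative of that number, since $f^*(x^*)=\langle x,x^*\rangle-f(x)$ on $\partial f$. So $\Phi$ determines the case and the multiplier. It then determines $\partial S$, and hence $S$ up to a constant.

If preservation is required in both directions, only the transformations corresponding to those of [1] and [5] remain. (In finite dimensions, compare also the theorem of Lester [6] on mappings which preserve quadratic cones.)

COROLLARY 1. *Under the hypotheses of Theorem 2, suppose that both $\Phi$ and $\Phi^{-1}$ preserve subdifferentials. Then $\Phi$, or else $\Phi J^{-1}$ with $E$ reflexive, has the form*

$$(x,x^*)\to(Ax+b,\ \lambda(A^*)^{-1}x^*+b^*),$$

*where $\lambda>0$ and $A$ is an isomorphism of Banach spaces.*

*Proof.* We may assume that (i) holds, with $\Phi(0)=0$ and $\Psi(0)=0$. Since $\Phi$ is a homeomorphism, $\dim F\ge2$. Either case of Theorem 2 for $\Phi^{-1}$ gives $q(z'-z)\ge\mu q(w'-w)$ for some $\mu>0$. Since $q$ takes both signs, this and (4.4) force $\lambda\mu=1$. So (4.4) is an equality, and hence so is (4.3).

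Setting $z=0$ in (4.3) gives $\Psi\equiv0$, and setting $z'=0$ then gives $q(w)=\lambda q(z)$. What remains of (4.3) is

$$\langle y',y^*\rangle=\lambda\langle x',x^*\rangle\quad\text{for all }z,z'.$$

As $\Phi$ is onto, it follows that $y=Ax$ and $y^*=Bx^*$ with $A$ and $B$ linear. They are isomorphisms because $\Phi$ is a homeomorphism, and $A^*Bx^*=\lambda x^*$.

**5. The finite-dimensional case.** In $R^n$ continuity need not be assumed. The proof rests on the following result.

THEOREM (Moreau [8]). *For $g\in\Gamma(R^n)$, the mapping $(y,y^*)\to y+y^*$ is a homeomorphism of $\partial g$ onto $R^n$. The first component of its inverse is nonexpansive, and it is the gradient of a convex function.*

We also use Brouwer's invariance of domain: a continuous injection between topological manifolds of the same dimension is open.

THEOREM 3. *Let $n\ge2$, and let $\Phi$ be any bijection of $R^n\times R^n$ onto itself. The following are equivalent:*

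(a) *$\Phi$ preserves subdifferentials;*

(b) *$\Phi$ is continuous, and the image of every cyclically monotone set is cyclically monotone;*

(c) *$\Phi$ or $\Phi J^{-1}$ is generated by some $S\in\Gamma(R^n\times R^n)$.*

*Proof.* Assume (a). We show that $\Phi$ is continuous. Fix $t>0$. The space $R^n\times R^n$ is the disjoint union of the sets

$$L_r=\{z\mid x^*-x=r\}=\partial f_r,\qquad f_r(x)=\tfrac12|x|^2+\langle x,r\rangle,\quad r\in R^n.$$

Apply Moreau's theorem to $tg$, where $\partial g=\Phi(L_r)$. For each $c\in R^n$ there is exactly one point $z=\zeta(r,c)$ of $L_r$ with $y+ty^*=c$, and $\Phi(\zeta(r,c))$ is continuous in $c$. Clearly $\zeta$ is a bijection of $R^{2n}$.

Let $z=\zeta(r,c)$ and $z'=\zeta(r',c)$, with $r\ne r'$. Then $q(w'-w)=-t|y'^*-y^*|^2<0$. So no subdifferential contains both $z$ and $z'$. A monotone set of two points is cyclically monotone, and hence $q(z'-z)<0$. This inequality can be written

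$$|(x'+x'^*)-(x+x^*)|<|r'-r|.$$

Thus $\zeta$ is Lipschitz in $r$, uniformly in $c$.

Next let $c_k\to c$, $z_k=\zeta(r,c_k)$ and $z=\zeta(r,c)$. If $z_k$ does not converge to $z$, we may suppose that $|x_k-x|\ge\rho>0$ for all $k$. Choose a smooth function $\beta$, supported within $\rho/2$ of $x$, with $\nabla\beta(x)\ne0$ and with second derivatives so small that $f=f_r+\beta$ is convex. Then $z_k\in\partial f$ and $z\notin\partial f$. But $w_k\to w$, and $\Phi(\partial f)$ is closed. This is a contradiction.

Therefore $\zeta$ is a continuous bijection, and hence a homeomorphism. So $y+ty^*$ is a continuous function of $z$. Taking $t=1$ and $t=2$, we see that $\Phi$ is continuous. Rockafellar's theorem now gives (b). Also $\Phi$ is a homeomorphism, so by compactness it satisfies the hypotheses of Theorem 2. This gives (c).

Assume (b). Then $\Phi$ is a homeomorphism, and each $\Phi(\partial f)$ is a closed subset of some $\partial g$. Both $\partial f$ and $\partial g$ are homeomorphic to $R^n$. So $\Phi(\partial f)$ is also open in the connected set $\partial g$, and (a) follows.

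Assume (c). We may suppose that $\Phi$ itself is generated by $S$. The set $\partial S$ is homeomorphic to $R^{2n}$. By (1.2), both $z$ and $w$ are continuous bijections from $\partial S$ onto $R^{2n}$, and so they are homeomorphisms. Hence $\Phi$ is a homeomorphism, and Theorem 2 gives (a).

COROLLARY 2. *Let $n\ge2$. A bijection of $R^n\times R^n$ which preserves subdifferentials multiplies the Lebesgue measure of every Borel set by $\lambda^n$, where $\lambda>0$ is its multiplier.*

*Proof.* Since $J$ preserves measure, we may assume (1.2). By Moreau's theorem, $\partial S$ is parametrized by

$$(x,y)=p(u),\qquad(-\lambda x^*,y^*)=u-p(u),\qquad u\in R^{2n},$$

where $p$ is a Lipschitz gradient. Almost everywhere the derivative $D$ of $p$ exists and is symmetric. There $\langle Dh,k-Dk\rangle$ is symmetric in $h$ and $k$, which means that

$$\sum dy_i\wedge dy_i^*=\lambda\sum dx_i\wedge dx_i^*.$$

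Taking $n$th exterior powers, we get $\det(\partial w/\partial u)=\lambda^n\det(\partial z/\partial u)$ almost everywhere. Both $u\to z$ and $u\to w$ are Lipschitz bijections, so the area formula gives the result.

**6. Examples.** Theorems 2 and 3 fail for $E=R$. The homeomorphism $(x,x^*)\to(x^3,x^*)$ preserves the sign of $q(z'-z)$. It therefore permutes the maximal monotone sets, which in this dimension are the subdifferentials. But either case of Theorem 2 would imply that $x^3x^*\ge\lambda xx^*$ for all $x$ and $x^*$, and this is impossible.

In contrast with Corollary 1, the spaces in Theorem 2 need not be isomorphic. We show that case (i) occurs with $E=l^2$ and $F=l^p$ for all $p$ sufficiently near $2$. The construction is modeled on the Mazur map.

Define $s$ on $R^2$ by requiring that $s(x,y)=x^2-xy+y^2$ on the unit circle and

$$s(t^{1/2}x,t^{1/p}y)=t\,s(x,y)\quad\text{for }t\ge0.$$

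Away from the origin $s$ is smooth, and its derivatives on the circle depend continuously on $p$. For $p$ near $2$, therefore, the Hessian is positive definite and $s_{xy}<0$ on the circle. By homogeneity the same holds everywhere except at the origin. The derivatives $s_x$ and $s_y$ scale like $t^{1/2}$ and $t^{1/p'}$, where $1/p+1/p'=1$. Hence $s$ is convex and continuously differentiable on $R^2$.

The functions $s_x(x,\cdot)$ and $s_y(\cdot,y)$ are strictly decreasing. In particular $s_x(0,\pm1)$ and $s_y(\pm1,0)$ are not zero, and homogeneity shows that these functions map $R$ onto $R$. The equations

$$x^*=-s_x(x,y),\qquad y^*=s_y(x,y)$$

thus define a homeomorphism $z\to w$ of the plane. It takes $t^{1/2}z$ to $(t^{1/p}y,t^{1/p'}y^*)$.

Put $M(z)=|x|^2+|x^*|^2$ and $N(w)=|y|^p+|y^*|^{p'}$. By homogeneity and compactness, each of $M(z)$ and $N(w)$ is at most a constant times the other. For the same reason, given $\varepsilon>0$ there is a $C$ with

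$$N(w'-w)\le\varepsilon[M(z)+M(z')]+C\,M(z'-z),$$

and similarly for the inverse. Applying the plane mapping in each coordinate, we obtain a bijection of $l^2\times l^2$ onto $l^p\times l^{p'}$ which is uniformly continuous on bounded sets in both directions. It is generated by $S(x,y)=\sum s(x_i,y_i)$, since the subgradients of this sum are found coordinate by coordinate. By Theorem 2 it preserves subdifferentials.

REMARK. Continuity is not automatic in infinite dimensions. If a continuous convex function $h$ is everywhere Gateaux differentiable but not everywhere Fréchet differentiable, the first mapping in (1.1) preserves subdifferentials and is discontinuous. That mapping is still generated by a convex function. We do not know whether the necessity in Theorem 2 holds without the assumption of uniform continuity on bounded sets.
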